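# The Worst-Case Query Cost of Diffusing the Condition in Stable Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional multi-speed diffusive estimator (CMDE) of Batzolis et al. learns the joint score of a target and a condition that diffuse at different speeds. We determine how fast the condition can diffuse before an accurate network stops being enough for efficient conditional sampling. We consider variance-exploding diffusions with a constant speed ratio $\kappa\le1$, and black-box access to a network with small likelihood-weighted error. The inverse problem is bounded, has $m$ measurements, and is $\ell$-stable for some $\ell\ge1$: with overwhelming probability, noisy measurements determine the posterior up to $\ell$ times the size of the noise.

When the parameters are polynomial in $m$ and $\sqrt{\ln m/m}\ll\kappa\ell\ll1$, the worst-case number of network evaluations needed for approximate posterior sampling is
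$$\exp\Big(\big(\tfrac12+o(1)\big)\kappa^2\ell^2m\Big).$$
The lower bound holds for every adaptive sampler, on noiseless inpainting problems that the CMDE sampler solves when given the exact score. A known particle filter attains the bound. Polynomial cost is possible exactly when $\kappa\ell=O(\sqrt{\ln m/m})$, and the CMDE sampler works to within about a logarithmic factor of this speed.

## 1. Introduction

Inpainting and super-resolution ask for a sample from a posterior $p(x|y)$, where $y=Ax$ is a measurement of an image $x$. Song et al. [2] suggested adding noise to both variables, learning their joint score, and feeding the network a freshly noised copy of $y$ at each sampling step. Batzolis et al. [1] let $y$ diffuse more slowly than $x$. The resulting estimator, CMDE, has an *optimization error*, because the network is imperfect, and an *approximation error*, because the network sees a noisy condition.

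Two theorems in [1] support this design. The likelihood-weighted objective controls the joint likelihood (Theorem 3 there), and the approximation error at a fixed point vanishes as the condition slows down (Theorem 4 there). The second needs a positive joint density, which does not exist when $y=Ax$. Neither says how slow is slow enough, and the speed is tuned empirically in [1] and in later work [3]. They also leave open whether a better sampler could use the same kind of network at a much higher speed. We answer both questions for stable inverse problems.

Several obstacles to conditioning a diffusion model are known. Trippe et al. [4] show that substituting a noised condition can leave an irreducible bias. They propose a particle filter that removes it as the number of particles tends to infinity. Aghapour et al. [5] bound the error of a linearly constrained sampler by a conditional mutual information. Xun, Gupta and Price [6] show that Langevin posterior sampling can amplify score errors exponentially.

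The closest hardness result is due to Gupta et al. [7]: if one-way functions exist, an accurate unconditional score does not give an efficient posterior sampler. That result concerns running time, whereas ours concerns black-box evaluations. In this model we need no cryptographic assumption, our instances are well-posed, and we obtain the dependence on the speed, including the leading constant of the exponent.

**Contributions.** For a constant speed ratio $\kappa$ and bounded $\ell$-stable problems, let
$$L:=\tfrac12\kappa^2\ell^2m.$$

1. We bound the output error of the CMDE sampler without assuming a density. With an accurate network, it suffices that $L$ times the logarithm of the number of steps is small (Theorem 1).
2. For $\sqrt{\ln m/m}\ll\kappa\ell\ll1$, we construct inpainting problems on which a superpolynomially small optimization error forces every black-box sampler to make $e^{(1-o(1))L}$ evaluations. With the exact score, the CMDE sampler converges to the correct image on the same problems (Theorem 2).
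3. In that range, and with polynomial parameters, we show that the filter of [4] needs only $e^{(1+o(1))L}$ evaluations and does not amplify the optimization error (Theorem 3).

Our lower bound takes from Xun and Price [8] the idea of a random codebook hidden by an accurate score oracle. They used it to prove a $\tilde\Omega(\sqrt d)$ bound for unconditional sampling. Our upper bound uses the pinned-particle argument from particle MCMC [9–12], applied along a typical path so that no uniform bound on the weights is required.

## 2. Notation

- **Indices.** A subscript $t$ denotes diffusion time and a superscript $k$ denotes a sampling step. The clean data are $x\in\mathbb R^d$ and $y\in\mathbb R^m$.
- **Noise.** The letter $g$ denotes a standard Gaussian vector independent of the data. The precision at time $t$ is $\gamma=1/t$.
- **Distances.** We write KL for relative entropy, TV for total variation and MI for mutual information. The distance $W_\infty(\mu,\nu)$ is the least $w$ such that $\mu$ and $\nu$ can be coupled within Euclidean distance $w$ almost surely.
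- **Asymptotics.** We write $a\ll b$ if $a/b\to0$ as $m\to\infty$.

## 3. Methods

### 3.1. Background: multi-speed diffusion

Let $(x,y)\sim p$ with $\|x\|,\|y\|\le R$. Fix $0<\kappa\le1$, and diffuse the pair with independent Brownian motions:
$$dx_t=dw_t,\qquad dy_t=\kappa\,dw'_t .$$
Up to a change of time, this covers every variance-exploding schedule with a constant speed ratio. The case $\kappa=1$ is the equal-speed estimator of [2].

A *network* is a measurable map $s=(s^x,s^y)$ of $(x_t,y_t,t)$. Its optimization error, with the likelihood weighting of [1], is
$$\varepsilon:=\frac12\int_0^\infty\mathbb E\Big[\|s^x-\nabla_{x_t}\ln p(x_t,y_t)\|^2+\kappa^2\|s^y-\nabla_{y_t}\ln p(x_t,y_t)\|^2\Big]dt .$$

The vector $z_t=(x_t,y_t/\kappa)$ is a standard Brownian motion started at $z=(x,y/\kappa)$. We identify the network with the denoiser $D(z_t,t)=z_t+t(s^x,\kappa s^y)$. By Tweedie's formula, the exact score corresponds to $D^*(z_t,t)=\mathbb E[z|z_t]$, so
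$$\varepsilon=\frac12\int_0^\infty e(\gamma)\,d\gamma,\qquad e(\gamma):=\mathbb E\|(D-D^*)(z_{1/\gamma},1/\gamma)\|^2. \tag{1}$$
We write $D^x(x_t,y_t,t)$ for the first $d$ coordinates of $D(z_t,t)$.

### 3.2. Stable inverse problems and black-box samplers

A speed ratio has no meaning until the scale of $y$ is related to that of $x$. We relate them through a high-probability analogue of noise sensitivity in compressed sensing [13].

**Definition 1.** The law $p$ is *$(\ell,\eta)$-stable* if for every $\tau>0$ there is a Markov kernel $K_\tau$ from $\mathbb R^m$ to $\mathbb R^d$ such that
$$\mathbb P\Big(W_\infty\big(p(\cdot|y),\,K_\tau(\cdot|y+\tau g)\big)>\ell\tau\sqrt m\Big)\le\eta .$$

For example, suppose $x=F(y,\omega)$, where $\omega$ is independent of $y$ and each $F(\cdot,\omega)$ is $\ell_0$-Lipschitz on $\mathbb R^m$. Take $K_\tau(\cdot|q)$ to be the law of $F(q,\omega)$. Gaussian concentration shows that $p$ is $((1+c)\ell_0,e^{-c^2m/2})$-stable for every $c>0$. Thus stable posteriors may be multimodal or singular.

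A *sampler* receives $y$ and the numerical parameters of the problem, but not $p$. It may evaluate the network at any points and times, chosen adaptively and at random, and it returns $\hat x$. It is *$(r,\delta)$-accurate* if $(\hat x,y)$ can be coupled with $(x,y)\sim p$, with the same $y$, so that $\mathbb P(\|\hat x-x\|>r)\le\delta$.

Both of our upper bounds use the same time grid. Given $r>0$ and $\delta\in(0,1)$, set
$$\gamma_*=\frac{\big(2\kappa\ell\sqrt m+\sqrt{d/\delta}\big)^2}{r^2},\qquad N=\Big\lceil\frac{\gamma_*R^2}{\kappa^2\delta^2}\Big\rceil,\qquad h=\frac{\gamma_*}N. \tag{2}$$
Draw $U$ uniformly from $(0,1]$, and let $\gamma_k=(k+U)h$ and $t_k=1/\gamma_k$. The number $N$ is polynomial in the parameters, and we have not tried to minimize it.

### 3.3. A slow condition: the CMDE sampler

We use the ancestral discretization of the sampler in [1]. It starts from $\hat x^0\sim\mathcal N(0,t_0I)$, draws a fresh $\hat y^k\sim\mathcal N(y,\kappa^2t_kI)$ at each step, and sets
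$$\gamma_{k+1}\hat x^{k+1}=\gamma_k\hat x^k+hD^x(\hat x^k,\hat y^k,t_k)+\sqrt h\,g^k. \tag{3}$$
It returns $\hat x^N$ after $N$ evaluations.

**Theorem 1.** Let $p$ be $(\ell,\eta)$-stable with $\|x\|,\|y\|\le R$, and let the network have error $\varepsilon$. On the grid (2), the CMDE sampler is $(r,\delta')$-accurate with
$$\delta'=2\delta+\sqrt\varepsilon+\sqrt{L\lceil\log_2N\rceil}+\sqrt{2N\eta}.$$

Appendix A.2 contains the proof. Apart from terms involving $\eta$, it shows that each doubling of the precision contributes at most $2L$ to the integrated approximation error.

### 3.4. A fast condition: a lower bound for every sampler

Theorem 1 gives nothing once $L\ge1$. The next result shows that no other use of the network can extend the range much further at polynomial cost.

**Theorem 2.** Let $0<\beta\le1/10$, $\ell\ge1$, $0<\kappa\le1$ and $m\ge300\beta^{-4}$. Suppose that
$$L_\beta:=\frac{L}{1+\kappa^2\ell^2/\beta^2}\ge1 .$$
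Put $d=2m$ and $R=\ell\sqrt m$, and let $A$ keep the first $m$ coordinates. For every sampler making at most $n$ evaluations, there are a law $p$, with $\|x\|=R$ and $y=Ax$, and a network such that the following hold.

- **(a)** The law is $(\ell,e^{-\beta^4m/128})$-stable, and $x$ is a $(2\ell/\beta)$-Lipschitz function of $y$.
- **(b)** The network has error $\varepsilon\le9m\,e^{-\beta^2L_\beta/32}$.
- **(c)** The output of the sampler satisfies
$$\mathbb P\big(\|\hat x-x\|\le0.99R\big)\le2(n+1)\,e^{-(1-5\beta)L_\beta}.$$
- **(d)** If $\kappa\ell<\beta/2$, then recursion (3), run with the exact score and any $h>0$, converges to $x$ almost surely as $k\to\infty$.

The proof is in Appendix A.3. The guess $\hat x=0$ has error $R$, so (c) says that the sampler can hardly improve on it. Part (d) shows that the failure is triggered by the small optimization error in (b).

In the construction, the visible pixels form a codeword and the missing pixels form a random label for it. At high noise the codeword cannot be decoded, so an accurate network can ignore the labels. By the time decoding becomes possible, a typical $x_t$ already holds about $L$ nats of information on the label. The network can therefore withhold the label from any query that lacks this information. A sampler that knows only $y$ has to guess it.

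### 3.5. A matching upper bound

The CMDE sampler discards $s^y$. The particle filter of Trippe et al. [4], applied to the joint model, uses it to choose among candidates for $x_t$. Let $Q$ be the law of the chain $z^k=(x^k,y^k/\kappa)$ given by
$$z^0\sim\mathcal N(0,t_0I),\qquad \gamma_{k+1}z^{k+1}=\gamma_kz^k+hD(z^k,t_k)+\sqrt h\,g^k .$$
Its transition density is a product of two Gaussian densities,
$$q_k^x(x^{k+1}|x^k,y^k)\;q_k^y(y^{k+1}|x^k,y^k).$$
The filter with $M$ particles proceeds as follows.

1. Diffuse the given $y$ along one Brownian path, and record $y^k=y_{t_k}$ for $0\le k\le N$.
2. Draw $M$ independent particles from $\mathcal N(0,t_0I)$.
3. For $k=0,\dots,N-1$, give each particle $\xi$ the weight $q_k^y(y^{k+1}|\xi,y^k)$. Generate $M$ new particles independently. Each picks a parent $\xi$ with probability proportional to its weight and is drawn from $q_k^x(\cdot|\xi,y^k)$.
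4. Return the first particle of the last generation.

**Theorem 3.** Let $p$ be $(\ell,\eta)$-stable with $\|x\|,\|y\|\le R$, and let the network have error $\varepsilon$. Use the grid (2), and put
$$\lambda=\ln(4N^2/\delta),\qquad M=\big\lceil\exp(L+2\sqrt{L\lambda}+3\lambda)\big\rceil .$$
The filter makes $NM\le\exp(L+2\sqrt{L\lambda}+4\lambda)$ evaluations and is $(r,\delta')$-accurate with
$$\delta'=5\delta+3\sqrt\varepsilon+(N+2)\eta .$$

Appendix A.4 contains the proof. The term $3\sqrt\varepsilon$ carries no factor depending on $L$. Also, the leading term of the exponent is $L$, although Theorem 1 pays for $L$ at every doubling of the precision.

## 4. Comparison of samplers

Let $\ell\ge1$ and $\kappa\le1$ depend on $m$, with $\ell$ and $1/\kappa$ bounded by a polynomial in $m$. Consider all $(\ell,e^{-\sqrt m})$-stable laws with $d=2m$, $\|x\|\le R=\ell\sqrt m$ and $y=Ax$, where $A$ is as in Theorem 2. Let $n^*$ be the least number of evaluations with which one sampler is $(R/2,1/2)$-accurate for all these laws and all networks with $\varepsilon\le1/m$.

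**Corollary 1.** In this setting:

- **(i)** If $\sqrt{\ln m/m}\ll\kappa\ell\ll1$, then $\ln n^*=(\tfrac12+o(1))\kappa^2\ell^2m$.
- **(ii)** The number $n^*$ is bounded by a polynomial in $m$ if and only if $\kappa\ell=O(\sqrt{\ln m/m})$.
- **(iii)** If $\kappa\ell$ is bounded away from zero, in particular if $\kappa=1$, then $\ln n^*=\Omega(m)$.

The short derivation is in Appendix A.5. Together with Theorem 1, it gives the following worst-case picture.

| Speed of the condition | CMDE sampler, polynomially many steps | Optimal cost $n^*$ |
|---|---|---|
| $\kappa\ell\ll1/\sqrt{m\ln m}$ | accurate | polynomial |
| larger, but $\kappa\ell=O(\sqrt{\ln m/m})$ | not determined here | polynomial |
| $\sqrt{\ln m/m}\ll\kappa\ell\ll1$ | fails | $e^{(1+o(1))L}$ |
| $\kappa\ell=\Omega(1)$ | fails | at least $e^{\Omega(m)}$ |

The constant $1/2$ is tied to Definition 1, but the order of the exponent is the same under ordinary Lipschitz stability. Suppose the class instead requires $x$ to be an $\ell_0$-Lipschitz function of $y$, where $\ell_0\ge20$ and $\sqrt{\ln m/m}\ll\kappa\ell_0\le1$. Then the cost is $\exp\Theta(\kappa^2\ell_0^2m)$. For the lower bound, apply Theorem 2 with $\beta=1/10$ and $\ell=\ell_0/20$, and rescale the data. For the upper bound, Kirszbraun's extension theorem and the example after Definition 1 show that such laws are $(2\ell_0,e^{-m/2})$-stable, so Theorem 3 applies.

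## 5. Conclusions and future work

On stable inverse problems, the worst-case black-box cost of diffusing the condition at a constant speed ratio is governed by $L=\kappa^2\ell^2m/2$. For polynomial-cost samplers, the admissible speed is of order $\ell^{-1}\sqrt{\ln m/m}$. The sampler of [1] comes within about a factor $\ln m$ of this limit, and a particle filter reaches it.

The lower bound uses an adversarial network of unrestricted size, and its constants require very large $m$. It therefore limits what a small training loss can guarantee, and does not predict the behaviour of the networks trained in [1]. Those experiments also use a speed ratio that varies with time, which we have not treated. The exact exponent for Lipschitz inverses and the exact threshold of the CMDE sampler remain open.

## A. Proofs

### A.1. Discretization and smoothing

The grid (2) satisfies
$$hR^2\le\kappa^2\delta^2,\qquad t_N\le1/\gamma_*,\qquad \mathbb E_U\Big[h\sum_{k<N}f(\gamma_k)\Big]=\int_0^{\gamma_*}f(\gamma)\,d\gamma \tag{4}$$
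for every measurable $f\ge0$.

**Lemma 1** (Reeves and Pfister [14, Theorem 1]). Fix $U$. Let $\xi$ be a square-integrable random vector and $\xi_t$ a standard Brownian motion started at $\xi$. Given maps $f_k$, let $\xi^0\sim\mathcal N(0,t_0I)$ and $\gamma_{k+1}\xi^{k+1}=\gamma_k\xi^k+hf_k(\xi^k)+\sqrt h\,g^k$. Then
$$\mathrm{KL}\big(\mathrm{Law}(\xi_{t_k})_{k\le N}\,\big\|\,\mathrm{Law}(\xi^k)_{k\le N}\big)\le\frac h2\mathbb E\|\xi\|^2+\frac h2\sum_{k<N}\mathbb E\big\|f_k(\xi_{t_k})-\mathbb E[\xi|\xi_{t_k}]\big\|^2 .$$

This is their theorem for the process $\gamma_k\xi_{t_k}$, with an initial step of length $\gamma_0\le h$ and zero drift.

**Lemma 2.** Let $W_\infty(\mu,\nu)^2\le2tc$ with $c>0$. Let $\mu_t,\nu_t$ be the densities obtained by adding $\mathcal N(0,tI)$ noise. Then $\mathrm{KL}(\mu_t\|\nu_t)\le c$, and for $\lambda>0$,
$$\mu_t\big\{\ln(\mu_t/\nu_t)>c+2\sqrt{c\lambda}\big\}\le e^{-\lambda}.$$

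*Proof.* For two Gaussians with covariance $tI$ and means at distance $w$, the relative entropy is $w^2/2t$. For $\rho>0$, the integral of the first density to the power $1+\rho$ times the second to the power $-\rho$ is $\exp(\rho(1+\rho)w^2/2t)$. Both functionals are jointly convex. Averaging over an optimal coupling gives the first claim and
$$\int\mu_t^{1+\rho}\nu_t^{-\rho}\le e^{\rho(1+\rho)c}.$$
Markov's inequality with $\rho=\sqrt{\lambda/c}$ gives the second. ∎

### A.2. Accuracy of the CMDE sampler

Define
$$\alpha(\gamma,\gamma')=\mathbb E\big\|\mathbb E[x|x_{1/\gamma},y]-\mathbb E[x|x_{1/\gamma},y_{1/\gamma'}]\big\|^2 .$$

**Lemma 3.** Under the assumptions of Theorem 1, for every $\gamma'>0$,
$$\frac12\int_{\gamma'}^{2\gamma'}\alpha(\gamma,\gamma)\,d\gamma\le2L+4R^2\eta\gamma' .$$

*Proof.* By orthogonality, $\alpha(\gamma,\gamma')$ is the difference of the mean squared errors of the two conditional expectations. It is therefore non-increasing in $\gamma'$.

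The I-MMSE identity [15] states that $\mathrm{MI}(x;x_{1/\gamma})$ has derivative $\frac12\mathbb E\|x-\mathbb E[x|x_{1/\gamma}]\|^2$ in $\gamma$. Apply it conditionally on $\tilde y=y_{1/\gamma'}$ and conditionally on $y$. With $t=1/(2\gamma')$, this gives
$$\frac12\int_{\gamma'}^{2\gamma'}\alpha(\gamma,\gamma)\,d\gamma\le\frac12\int_0^{2\gamma'}\alpha(\gamma,\gamma')\,d\gamma=\mathrm{MI}(x;x_t|\tilde y)-\mathrm{MI}(x;x_t|y)=\mathrm{MI}(y;x_t|\tilde y).$$
The last step is the chain rule for the Markov chain $\tilde y-y-x-x_t$.

Let $\tau=\kappa/\sqrt{\gamma'}$ be the noise level of $\tilde y$. Projecting $K_\tau$ onto the ball of radius $R$ does not increase the distance in Definition 1, and makes it always at most $2R$. Replacing $p(x_t|\tilde y)$ by another conditional density can only increase the average relative entropy. By Lemma 2,
$$\mathrm{MI}(y;x_t|\tilde y)\le\mathbb E\,\mathrm{KL}\big(p(x_t|y)\,\|\,K_\tau(\cdot|\tilde y)*\mathcal N(0,tI)\big)\le\frac{\ell^2\tau^2m+4R^2\eta}{2t}.$$
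The right side equals $2L+4R^2\eta\gamma'$. ∎

**Proof of Theorem 1.** Condition on $U$, $y$ and all the $\hat y^k$. Apply Lemma 1 to $\xi\sim p(\cdot|y)$ with $f_k=D^x(\cdot,\hat y^k,t_k)$.

Given $U$, the triple $(\xi_{t_k},\hat y^k,y)$ has the law of $(x_{t_k},y_{t_k},y)$. By orthogonality, the $k$th squared error in Lemma 1 has mean at most $e(\gamma_k)+\alpha(\gamma_k,\gamma_k)$. By (1) and (4), the average relative entropy is at most
$$\frac{hR^2}2+\varepsilon+\frac12\int_0^{\gamma_*}\alpha(\gamma,\gamma)\,d\gamma .$$

On $[0,h]$, use $\alpha\le R^2$. Cover $[h,\gamma_*]$ by the intervals of Lemma 3 with $\gamma'=2^{-j}\gamma_*$ for $1\le j\le\lceil\log_2N\rceil$. Since $R^2\gamma_*\le N$, the total is at most
$$\delta^2+\varepsilon+2L\lceil\log_2N\rceil+4N\eta .$$
By Pinsker's and Jensen's inequalities, the output can be coupled to equal $x+\sqrt{t_N}\,g$, where $x\sim p(\cdot|y)$, except with probability at most $\delta'-\delta$. Finally, $\|g\|\le\sqrt{d/\delta}$ except with probability at most $\delta$, and then $\sqrt{t_N}\|g\|\le r$. ∎

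### A.3. The lower bound

For $w\in\mathbb R^m\setminus\{0\}$ and $b>0$, define the cone
$$\mathcal C_b(w)=\Big\{q:\ \langle q,w\rangle>\tfrac{b}{\sqrt{1+b^2}}\|q\|\|w\|\Big\}.$$

**Lemma 4.**

- **(i)** If $q$ is fixed and $w$ is uniform on $\{\pm c\}^m$, then $\mathbb P(q\in\mathcal C_b(w))\le\exp\big(-\frac{mb^2}{2(1+b^2)}\big)$.
- **(ii)** If $\|w\|=c\sqrt m$ and $b\le\min(1,c/\sigma)$, then $\mathbb P(w+\sigma g\notin\mathcal C_b(w))\le\exp(-m(c/\sigma-b)^2/4)$.
- **(iii)** If $q\notin\mathcal C_b(w)$, then $\|q-w\|^2\ge\|w\|^2/(1+b^2)$.

*Proof.* Part (i) is Hoeffding's inequality.

For (ii), split $g$ into its coordinate $g_\parallel$ along $w$ and its orthogonal part $g_\perp$. The event is $b\|g_\perp\|-g_\parallel\ge c\sqrt m/\sigma$. The left side is $\sqrt2$-Lipschitz in $g$ and has mean at most $b\sqrt m$, so Gaussian concentration applies.

For (iii), minimize $\|q\|^2-\frac{2b}{\sqrt{1+b^2}}\|q\|\|w\|+\|w\|^2$ over $\|q\|$. ∎

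The next lemma adapts the truncation proof of the soft covering lemma (see [16]) to posterior means.

**Lemma 5.** Let $\nu$ be a law on the sphere $\|z\|^2=S$, and let $z^{(1)},\dots,z^{(J)}$ be independent draws from it. At precision $\gamma$, let $D^\nu$ be the exact denoiser of $\nu$. Let $D^*$ and $f$ be the exact denoiser and the noisy density of the uniform law on the draws. For every $T>0$,
$$\mathbb E\int f\,\|D^*-D^\nu\|^2\le4S\Big(\sqrt{T/J}+2\,\mathbb P\big(\mathcal N(\gamma S/2,\gamma S)>\ln T\big)\Big).$$

*Proof.* Let $\phi$ be the density of $\mathcal N(0,I/\gamma)$. Put $\psi(z)=(1,z/\sqrt S)$, which has norm $\sqrt2$, and
$$F(q)=\frac1J\sum_j\phi(q-z^{(j)})\psi(z^{(j)}).$$
Then $F=(f,fD^*/\sqrt S)$ and $\mathbb EF=(\bar f,\bar fD^\nu/\sqrt S)$, where $\bar f$ is the noisy density of $\nu$. Both denoisers have norm at most $\sqrt S$, so
$$f\|D^*-D^\nu\|^2\le2\sqrt S\big(\|fD^*-\bar fD^\nu\|+\sqrt S\,|f-\bar f|\big)\le2\sqrt2\,S\,\|F-\mathbb EF\| .$$

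Write $F=F_1+F_2$, where $F_1$ keeps the terms with $\phi(q-z^{(j)})\le T\phi(q)$. By independence,
$$\mathbb E\|F_1(q)-\mathbb EF_1(q)\|\le\sqrt{2T\phi(q)\bar f(q)/J}.$$
By Cauchy–Schwarz, this integrates to at most $\sqrt{2T/J}$.

For $q=z+g/\sqrt\gamma$, the variable $\ln(\phi(q-z)/\phi(q))$ has law $\mathcal N(\gamma S/2,\gamma S)$. Hence $\mathbb E\int\|F_2-\mathbb EF_2\|$ is at most $2\sqrt2$ times the probability in the statement. Adding the two bounds proves the lemma. ∎

**Proof of Theorem 2.** Set
$$\eta=e^{-\beta^4m/128},\qquad a=\sqrt{\ell^2-\beta^2},\qquad J=\big\lceil e^{(1-\beta)\beta^2m/2}\big\rceil .$$
For $j\le J$, draw independent uniform vectors $u_j\in\{\pm\beta\}^m$ and $v_j\in\{\pm a\}^m$. Given this codebook, the law $p$ picks a uniform index $i$ and sets $x=x^{(i)}:=(u_i,v_i)$ and $y=u_i$.

The points $z^{(j)}=(u_j,v_j,u_j/\kappa)$ have a common law $\nu$ and squared norm $S=m(\ell^2+\beta^2/\kappa^2)$. Define
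$$\gamma_c=\frac{(1-2\beta)\beta^2m}{S},\qquad b=(1-\beta)a\sqrt{\gamma_c}.$$
We have $m\ell^2\gamma_c/2=(1-2\beta)L_\beta$ and $a^2\ge(1-\beta^2)\ell^2$. It follows that
$$b\le\beta,\qquad L_\beta\le\frac{\beta^2m}2,\qquad ma^2\gamma_c\ge L_\beta,\qquad\frac{mb^2}{2(1+b^2)}\ge(1-5\beta)L_\beta. \tag{5}$$
The last inequality uses $(1-\beta)^2(1-2\beta)(1-\beta^2)^2\ge1-5\beta$.

*Step 1: separation.* By Hoeffding's inequality and a union bound,
$$\langle u_i,u_j\rangle\le\beta^2m/2\quad\text{for all }i\ne j, \tag{6}$$
except with probability at most $2e^{\beta^2m-m/8}\le2\eta$. Under (6), $\|u_i-u_j\|\ge\beta\sqrt m$, while $\|x^{(i)}-x^{(j)}\|\le2\ell\sqrt m$. So $x$ is a $(2\ell/\beta)$-Lipschitz function of $y$.

*Step 2: stability.* For $\tau\ge1$, take $K_\tau$ to be the point mass at zero. Its distance from the posterior is $\ell\sqrt m\le\ell\tau\sqrt m$.

For $\tau<1$, take the point mass at $x^{(j)}$, where $j$ is the most probable index given $y+\tau g$. The error probability of this decoder is non-decreasing in $\tau$. It therefore suffices to bound the error of some decoder at $\tau=1$.

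Let $b_1=(1-\beta/4)\beta$, and look for a unique $j$ with $y+g\in\mathcal C_{b_1}(u_j)$. By Lemma 4(ii), the true index fails this test with probability at most $e^{-\beta^4m/64}=\eta^2$. Also,
$$\frac{b_1^2}{1+b_1^2}\ge(1-0.6\beta)\beta^2 .$$
By Lemma 4(i), averaged over codebooks, one of the other $J-1$ indices passes with probability at most $e^{-\beta^3m/5}\le\eta^2$. By Markov's inequality, the decoding error is at most $\eta$ outside a set of codebooks of probability at most $2\eta$. Together with (6), this gives (a).

*Step 3: the network at high noise.* For $\gamma\le\gamma_c$, set $D=D^\nu$, which does not depend on the codebook. Apply Lemma 5 with $\ln T=(1-3\beta/2)\beta^2m/2$. Then
$$\sqrt{T/J}\le e^{-\beta^3m/8}\le\eta^4 .$$
Since $\ln T-\gamma S/2\ge\beta^3m/4$ and $\gamma S\le\beta^2m$, the Gaussian tail in the lemma is at most $e^{-\beta^4m/32}=\eta^4$. Averaged over codebooks, this range contributes at most $6\gamma_cS\eta^4\le m\eta^4$ to (1).

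By Markov's inequality and (5), outside a set of codebooks of probability at most $\eta$, the contribution is at most
$$m\eta^2\le m\,e^{-\beta^2L_\beta/32}.$$

*Step 4: the network at low noise.* Let $\gamma>\gamma_c$. For a query $q\in\mathbb R^{3m}$, call $j$ *active* if the middle block of $q$ lies in $\mathcal C_b(v_j)$. Let $D(q,1/\gamma)$ be the average of the active $z^{(j)}$, with weights proportional to $e^{-\gamma\|q-z^{(j)}\|^2/2}$. If no index is active, let it be zero.

The distance $\|D-D^*\|$ is at most $2\sqrt S$ times the posterior mass of the inactive indices. The mean of this mass is the probability that the true index is inactive. Since $a\sqrt\gamma-b\ge\beta a\sqrt\gamma$, Lemma 4(ii) gives, for every codebook,
$$e(\gamma)\le4S\,e^{-m\beta^2a^2\gamma/4}.$$
Using $S\gamma_c\le\beta^2m$, (5) and $L_\beta\ge1$, we obtain
$$\frac12\int_{\gamma_c}^\infty e(\gamma)\,d\gamma\le\frac{8S}{m\beta^2a^2}\,e^{-m\beta^2a^2\gamma_c/4}\le8m\,e^{-\beta^2L_\beta/4}.$$
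Together with Step 3, this gives (b). Thus (a), (b) and (6) all hold with probability at least $1-5\eta\ge1/2$. Call such codebooks *good*.

*Step 5: the label stays hidden.* Draw the codebook without conditioning on goodness, and let $i$ be the true index. Run the sampler on $y=u_i$ with a modified network in which $i$ is never active. This entire run is independent of $v_i$.

Consider the middle blocks of its queries and the last $m$ coordinates of its output. By Lemma 4(i) and (5), the probability that any of these at most $n+1$ vectors lies in $\mathcal C_b(v_i)$ is at most
$$(n+1)e^{-(1-5\beta)L_\beta}.$$
If none does, induction on the queries shows that the run with the actual network is identical. By Lemma 4(iii), its output then satisfies
$$\|\hat x-x\|\ge\frac{a\sqrt m}{\sqrt{1+b^2}}\ge\sqrt{\frac{1-\beta^2}{1+\beta^2}}\,R>0.99R .$$
Conditioning on goodness at most doubles the success probability. Hence some good codebook satisfies (c).

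*Step 6: the exact score.* Fix a good codebook and run (3) with $D=D^*$. The vector $\gamma_k\hat x^k$ is $h$ times the sum of the first $k$ denoiser outputs, plus a Brownian motion at time $\gamma_k$. Each output has norm at most $R$, so $\limsup_k\|\hat x^k\|\le R$ almost surely. Also $\hat y^k\to u_i$ almost surely, by the Borel–Cantelli lemma.

At step $k$, the posterior log-odds of $j\ne i$ against $i$ are
$$\gamma_k\Big[\langle\hat x^k,x^{(j)}-x^{(i)}\rangle+\kappa^{-2}\langle\hat y^k,u_j-u_i\rangle\Big].$$
By (6), the bracket has limit superior at most $m(2\ell^2-\beta^2/(2\kappa^2))$. This is negative when $\kappa\ell<\beta/2$. The denoiser outputs then converge to $x^{(i)}$, and so do their averages. Hence $\hat x^k\to x$, which is (d). ∎

### A.4. Accuracy of the particle filter

Write $X=(x^0,\dots,x^N)$ and $Y=(y^0,\dots,y^N)$. Let $F(X|Y)$ be the density of the ancestral line of the particle returned by the filter. For $k\le l$, define
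$$H_{k,l}(x^k)=\frac{Q(x^k|y^0,\dots,y^l)}{Q(x^k|y^0,\dots,y^k)}.$$
The next lemma is a pathwise form of the estimates in [10, 11].

**Lemma 6.** Fix $U$ and $Y$. If $X$ satisfies $H_{k,l}(x^k)\le B$ for all $0\le k<l\le N$, then
$$F(X|Y)\ge(1-NB/M)\,Q(X|Y).$$

*Proof.* Normalize the weights as
$$G_k(\xi)=\frac{q_k^y(y^{k+1}|\xi,y^k)}{Q(y^{k+1}|y^0,\dots,y^k)}.$$
Bayes' rule and the Markov property give
$$Q(X|Y)=Q(x^0)\prod_{k<N}G_k(x^k)\,q_k^x(x^{k+1}|x^k,y^k)$$
and, for $k<l$,
$$H_{k,l}(\xi)=G_k(\xi)\int q_k^x(\xi'|\xi,y^k)H_{k+1,l}(\xi')\,d\xi'. \tag{7}$$
Moreover, $H_{l,l}=1$, and $H_{0,l}$ has mean one under $Q(x^0)$.

Let bars denote averages over the particles of generation $k$. Let $\mathbb E^X$ refer to the system in which the first particle of each generation is pinned at $x^k$, while the others are generated as usual. The ancestral line has $M^N$ possible index sequences, which contribute equally by symmetry. Along the line, each parent is selected with probability $G_k(x^k)/(M\bar G_k)$. Therefore, by Jensen's inequality,
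$$F(X|Y)=Q(X|Y)\,\mathbb E^X\prod_{k<N}\bar G_k^{-1}\ge\frac{Q(X|Y)}{\zeta_N},\qquad\text{where }\zeta_l:=\mathbb E^X\prod_{k<l}\bar G_k .$$

For $k<l$, put $V_{k,l}=\mathbb E^X[\bar H_{k,l}\prod_{j<k}\bar G_j]$. By (7), given the earlier generations, the mean of $H_{k,l}$ at an unpinned particle is $\bar H_{k-1,l}/\bar G_{k-1}$. At the pinned particle its value is at most $B$. Hence
$$V_{0,l}\le1+\frac BM\zeta_0,\qquad V_{k,l}\le V_{k-1,l}+\frac BM\zeta_k .$$
Since $H_{l-1,l}=G_{l-1}$, we get
$$\zeta_l=V_{l-1,l}\le1+\frac BM\sum_{k<l}\zeta_k .$$
Induction from $\zeta_0=1$ gives $\zeta_N\le(1+B/M)^N$. Finally, $(1+B/M)^{-N}\ge1-NB/M$. ∎

**Proof of Theorem 3.** Fix $U$. Let $P$ be the law of $(X,Y)$ under the true forward diffusion, and put $\Delta=\mathrm{TV}(P,Q)$. Since $\|z\|^2\le2R^2/\kappa^2$, Lemma 1, (4) and Pinsker's inequality give
$$\mathbb E_U\Delta\le\delta+\sqrt\varepsilon. \tag{8}$$

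*Step 1: most paths satisfy the hypothesis of Lemma 6.* Let
$$\bar p_k(\cdot|y^k)=K_{\kappa\sqrt{t_k}}(\cdot|y^k)*\mathcal N(0,t_kI),$$
and factor
$$H_{k,l}(x^k)=\frac{Q(x^k|y^0,\dots,y^l)}{p(x^k|y)}\cdot\frac{p(x^k|y)}{\bar p_k(x^k|y^k)}\cdot\frac{\bar p_k(x^k|y^k)}{Q(x^k|y^0,\dots,y^k)} .$$
Under the true diffusion, $x^k$ has density $p(x^k|y)$ given $(y,Y)$. We bound the three factors separately.

- The first has mean one under the true diffusion. It exceeds $e^\lambda$ for some pair $k<l$ with probability at most $N^2e^{-\lambda}$.
- For the second, use stability and Lemma 2 with $c=L$. Under the true diffusion, it exceeds $e^{L+2\sqrt{L\lambda}}$ for some $k<N$ with probability at most $N(\eta+e^{-\lambda})$.
- The third has mean one under $Q$. It exceeds $e^\lambda$ for some $k<N$ with $Q$-probability at most $Ne^{-\lambda}$.

The product of the first two factors depends only on $(X,Y)$. The bound on these products therefore transfers from $P$ to $Q$ at a total cost of $\Delta$. With $B=\exp(L+2\sqrt{L\lambda}+2\lambda)$, the hypothesis of Lemma 6 fails with $Q$-probability at most
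$$\Delta+N\eta+(N^2+2N)e^{-\lambda}.$$

*Step 2: the law of the output.* We have $NB/M\le Ne^{-\lambda}$ and $(N^2+3N)e^{-\lambda}\le\delta$. Lemma 6 gives
$$\mathrm{TV}\big(Q(Y)F(X|Y),\,Q\big)\le\Delta+N\eta+\delta .$$
Replacing $Q(Y)$ by $P(Y)$ in the first argument costs at most $\Delta$, as does replacing $Q$ by $P$ in the second. By (8),
$$\mathbb E_U\,\mathrm{TV}\big(P(Y)F(X|Y),\,P\big)\le4\delta+3\sqrt\varepsilon+N\eta. \tag{9}$$

*Step 3: returning to the clean condition.* The filter uses $y$ only through $Y$. Outside an event whose probability is bounded by (9), its output can therefore be coupled to equal $x'+\sqrt{t_N}\,g$. Here $(x',y')$ is drawn from the posterior of the clean pair given $Y$, conditionally independently of $y$.

The pairs $(y,y^N)$ and $(y',y^N)$ have the same law. Apply stability to both and use the triangle inequality. Except with probability at most $2\eta$,
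$$W_\infty\big(p(\cdot|y),p(\cdot|y')\big)\le2\kappa\ell\sqrt{t_Nm}.$$
Given $(y,y',Y)$, couple $x'\sim p(\cdot|y')$ optimally with $x\sim p(\cdot|y)$. Except with a further probability at most $\delta$, we have $\|g\|\le\sqrt{d/\delta}$. Then
$$\|\hat x-x\|\le\sqrt{t_N}\big(2\kappa\ell\sqrt m+\sqrt{d/\delta}\big)\le r .$$
The failure probabilities sum to at most $\delta'$. The bound on $NM$ follows from $2N\le e^\lambda$. ∎

### A.5. The sharp exponent

**Proof of Corollary 1.** Apply Theorem 3 with $r=R/2$ and $\delta=1/20$. Then $N$ is polynomial in $m$, $\lambda=O(\ln m)$, and $\delta'<1/2$ for large $m$. Hence
$$\ln n^*\le L+O\big(\sqrt{L\ln m}+\ln m\big).$$
This gives the upper bound in (i) and the sufficiency in (ii).

Conversely, fix $\beta$ and note that $L_\beta\ge\min(L/2,\beta^2m/4)$. Along any sequence with $L\gg\ln m$, we therefore have $L_\beta\gg\ln m$. For large $m$, the instances of Theorem 2 are then $(\ell,e^{-\sqrt m})$-stable and have $\varepsilon\le1/m$. Since $x$ is a function of $y$ on these instances, part (c) implies
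$$n^*+1\ge\tfrac14e^{(1-5\beta)L_\beta}.$$
Taking $\beta=1/10$ gives (iii) and the necessity in (ii). If $\kappa\ell\to0$, then $L_\beta/L\to1$ for each fixed $\beta$, so $\liminf(\ln n^*)/L\ge1-5\beta$. Letting $\beta\to0$ completes (i). ∎
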